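# SKETCHING FASTER THAN SPARSITY TIMES UPDATE TIME, BUT ONLY BY A LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server that holds all of $x\in\mathbb R^d$ can compute a high-probability sketch of optimal dimension in $O(d)$ time, a factor $\log d$ faster than the usual streaming algorithm. We ask how much of this speedup survives when $x$ has only $s$ nonzero entries. The answer is a factor $\Theta(\log s)$. Our lower bounds count arithmetic operations on real inputs. They do not restrict the coefficients, the branching or the recovery algorithm.

- For $\ell_p$ heavy hitters, and for $\ell_p$ estimation with failure probability $1/\mathrm{poly}(d)$, every sketch that compresses $s$ entries by a large constant factor takes $\Omega(s\log d/\log s)$ operations to apply.
- For $p=2$, a single sketch of optimal dimension matches this bound at all sparsities at once.
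- The lower bound extends to nonlinear one-way protocols. Hence the amortized update time for real weights in polylogarithmic space is $\Theta(\log d/\log\log d)$, even for adaptive algorithms that buffer updates.
- For regression and low-rank approximation on very long matrices, input-sparsity sketches cannot do better than inverse-polynomial failure probability.

## 1 INTRODUCTION

Linear sketches are a standard way to summarize data that is too large to store or send. A sketch replaces $x\in\mathbb R^d$ by $Sx$, where $S$ is a random matrix with $m\ll d$ rows. By linearity, sketches can be updated in a stream and added across servers.

Sketches with small failure probability tend to be slow to update. The usual $\ell_2$ heavy-hitters sketch touches $\Theta(\log d)$ counters per update (Charikar et al., 2002), and non-adaptive algorithms with small space need $\omega(1)$ time (Larsen et al., 2015).

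The paper *Sketching Faster than Dimension Times Update Time*, which we call SFD, shows that a server with access to its whole vector can avoid this overhead. Its Theorem 4.1 gives an $\ell_2$ estimation sketch of optimal dimension that is applied in time
$$O\big(C\,\mathrm{nnz}(x)+\epsilon^{-2}\delta^{-1/C}\log(1/\delta)\big),\tag{1}$$
where $\delta$ is the failure probability and $C$ is a parameter. For $\delta=1/\mathrm{poly}(d)$ and a large constant $C$, the second term is a small power of $d$. It is negligible for dense vectors.

But a server's vector is often very sparse, since $d$ counts all possible keys and the server has seen few of them. For such a server, (1) is not linear time. It still has its whole vector, and it could tailor its computation to the support. *Does access to the whole vector give linear time for sparse vectors too? If not, how much does it save?*

We show that it saves exactly a factor $\Theta(\log s)$ on vectors with $s$ nonzero entries. In particular, the tradeoff in (1) is inherent. The same formula governs streaming algorithms, with the memory size in place of $s$. In both settings, the speedup is determined by how many entries can be processed together.

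## 2 PRELIMINARIES

Logarithms are base two, and $\mathrm{TV}$ denotes total variation distance. For a list $K=(k_1,\dots,k_s)\in[d]^s$, define $E_Ky=\sum_t y_te_{k_t}$. An input is a list $K$ together with weights $y\in\mathbb R^s$, and it represents the vector $E_Ky$.

**Estimation and heavy hitters.** Our upper bounds solve the usual problems: estimate $\|x\|_2$ within $1\pm\epsilon$, or list $O(\epsilon^{-2})$ indices including every $i$ with $|x_i|\ge\epsilon\|x\|_2$. Our lower bounds hold for two easier problems. Each comes with a parameter $\lambda$, and $p>0$ is a fixed constant.

**Problem 2.1.** Estimate $\|x\|_p$ within a factor $s$, with failure probability at most $\delta$. Here $\lambda=\log\min(1/\delta,d)$.

**Problem 2.2.** For $x\neq0$, list at most $\sqrt d$ indices including every $i$ with $|x_i|\ge\|x\|_p/2$, with failure probability at most $1/100$. Here $\lambda=\log d$.

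The guarantees are required for each fixed $x\in\mathbb R^d$.

**CountSketch.** A CountSketch $Q$ with $b$ buckets sends $e_i$ to $\sigma(i)e_{h(i)}$, where the signs $\sigma$ and the hash $h$ are 4-wise independent. For fixed $y$ and $i$,
$$\mathbb E\big(\|Qy\|_2^2-\|y\|_2^2\big)^2\le\frac{2\|y\|_2^4}{b},\qquad \mathbb E\big(\sigma(i)(Qy)_{h(i)}-y_i\big)^2\le\frac{\|y\|_2^2}{b}\tag{2}$$
(Charikar et al., 2002; Thorup & Zhang, 2012).

**Cost model.** An algorithm has real registers, which initially hold the weights, and a discrete controller. The controller sees the indices and the random seed, and it has unlimited time and memory. It selects operations one at a time. An operation does one of the following:

- loads an arbitrary real constant;
- applies $+,-,\times$ or $\div$ to two registers;
- reports the sign or integer part of a register to the controller.

The *cost* on a list of length $s$ is $s$ plus the number of operations. Algorithms must work for all real weights, halt with probability one and never divide by zero. All maps are assumed measurable.

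Thus hashing, table lookups and searching for the best circuit for a given support are free in our lower bounds. Our upper bounds also pay for the controller on a word RAM. As in SFD, a hash function on $O(\log d)$-bit keys takes constant time, and it occupies $O(1)$ words.

**Communication model.** Servers $0,\dots,n+1$ share randomness and speak once each, in order. A message consists of at most $m$ reals and any amount of discrete data. It may depend on earlier messages. A coordinator, whose computation is unrestricted, then answers for the sum of the servers' vectors. This includes the one-way coordinator model of SFD.

**Linear circuits.** A linear circuit starts from its inputs and the constant zero. Each gate computes $\alpha u+\beta v$ from two earlier nodes, for arbitrary real $\alpha,\beta$.

**Lemma 2.3.** *Fix the seed and the indices. Almost every weight vector $y$ on which an algorithm halts has a neighborhood where the controller receives the same reports. On this neighborhood the outputs are rational functions whose Jacobian has constant rank. The Jacobian at $y$ has a linear circuit with at most one gate per operation.*

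*Proof.* An execution is determined by its reports, so there are countably many executions. Along each one, every register is a rational function of $y$. Discard all $y$ at which a nonconstant such function takes an integer value. Also discard all $y$ at which a minor of an output Jacobian vanishes without vanishing identically. This removes a null set. Near any remaining point, the reports and the rank are constant by continuity. Finally, the differential of each arithmetic result is a linear combination of the differentials of its two operands. $\square$

**Fact 2.4** (Warren, 1968; see Alon, 1995 for this form). *If $P\ge V$, then $P$ real polynomials of degree at most $\Delta$ in $V$ variables realize at most $(8e\Delta P/V)^V$ sign vectors in $\{-,0,+\}^P$.*

## 3 OUR RESULTS

Below, $c$ and $C_0$ are positive constants depending only on $p$.

### 3.1 NORM ESTIMATION AND HEAVY HITTERS

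**Theorem 3.1.** *Let $S$ be a linear sketch with $m$ rows that solves Problem 2.1 or 2.2, and let $\max(C_0m,\lambda)\le s\le d$. Every algorithm computing $Sx$ has expected cost at least $c\,s\lambda/\log s$ on some $x$ with at most $s$ nonzero entries.*

This covers every Johnson–Lindenstrauss map. For heavy hitters it needs only constant success probability.

Suppose the cost is at most $C\,\mathrm{nnz}(x)+A$ for all $x$. Taking $s=\lceil\max(A,C_0m,\lambda)\rceil$ gives $s\ge 2^{\Omega(\lambda/C)}$. So for small sketches and $\delta\ge1/\mathrm{poly}(d)$, the factor $\delta^{-1/C}$ in (1) is necessary, up to the constant in the exponent.

For one known value of $s$, tuning $C$ in (1) essentially matches the theorem. However, servers with different sparsities must share a sketch, and changing $C$ changes the sketch. We remove this dependence.

**Theorem 3.2.** *Fix $\gamma>0$, and let $\epsilon,\delta\in[1/\mathrm{poly}(d),1/2]$. There is an $\ell_2$ estimation sketch with $O(\epsilon^{-2}\log(1/\delta))$ rows that, for every $s\ge\epsilon^{-2-\gamma}$, can be applied to a list of length $s$ in time*
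$$O\Big(s+\frac{s\log(1/\delta)}{\log s}\Big)$$
*with $O(s)$ words of workspace. The same holds for $\ell_2$ heavy hitters, with $\log d$ in place of $\log(1/\delta)$.*

### 3.2 COMMUNICATION AND STREAMING

Giving up linearity does not help the servers.

**Theorem 3.3.** *Suppose a one-way protocol with $m$ reals per message solves Problem 2.1 or 2.2. Let $\max(C_0m,\lambda)\le s\le d$ and $n\ge10m$. There is an input in which servers $0$ and $n+1$ hold lists of length $d$, the other $n$ servers hold lists of length $s$, and these $n$ servers have average expected cost at least $c\,s\lambda/\log s$.*

**Corollary 3.4.** *Consider a turnstile algorithm that keeps $R$ real registers between updates. If it solves Problem 2.2, or estimates $\|x\|_p$ within a factor 2 with failure probability $\delta$, then its expected amortized update time is $\Omega(\lambda/\log(R+\lambda))$.*

*For $p=2$, $\delta\ge1/\mathrm{poly}(d)$ and $R\ge\epsilon^{-2}\lambda+\epsilon^{-2-\gamma}$, amortized time $O(1+\lambda/\log R)$ is achievable with $O(R)$ words.*

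For $\delta=1/\mathrm{poly}(d)$ and $\epsilon\ge1/\mathrm{polylog}(d)$, the update time at optimal space is therefore $\Theta(\log d/\log\log d)$. Constant update time requires $d^{\Omega(1)}$ registers.

### 3.3 LINEAR ALGEBRAIC PROBLEMS

SFD sketches regression and low-rank approximation in $O(\mathrm{nnz})+\mathrm{poly}(d)$ time, with failure probability $1/\mathrm{poly}(d)$. Here $d$ is the short side of the matrix. When the long side $n$ is superpolynomial in $d$, this failure probability cannot be improved.

**Theorem 3.5.** *Let $d\ge2$. Suppose a sketch reduces the long side from $n$ to $\mathrm{poly}(d)$ and is applied at cost $O(\mathrm{nnz})+\mathrm{poly}(d)$. Suppose it solves least-squares regression or rank-one approximation within a factor $3/2$ in squared error, with failure probability $\delta$. Then $\min(1/\delta,n)\le\mathrm{poly}(d)$.*

### 3.4 ADDITIONAL RELATED WORK

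The closest lower bound is that of Larsen et al. (2015). For polylogarithmic space and $\delta=1/\mathrm{poly}(d)$, they prove that an update needs $\Omega(\sqrt{\log d/\log\log d})$ cell probes. They assume that the cells probed depend only on the index and the seed, which excludes buffering. Corollary 3.4 is quadratically larger, amortized and valid for adaptive algorithms. The models are incomparable, since we count operations on real weights.

That distinction is essential. For $O(\log d)$-bit integer weights, Alman & Yu (2020) obtain update time $O(\log^{0.582}d)$ using word packing and fast matrix multiplication. Our theorems are not word-RAM lower bounds. They show that such a speedup must exploit the bounded precision of the weights.

Nelson & Nguyen (2013) bound the column sparsity of Johnson–Lindenstrauss maps, which constrains only entry-by-entry evaluation. Fandina et al. (2023) prove an $\Omega(m\log m)$ bound for suitably scaled maps computed with bounded coefficients. As far as we know, no bound superlinear in $\mathrm{nnz}(x)$ was known for unrestricted coefficients once $\mathrm{nnz}(x)\ge m$. We count over supports, so we obtain no bound for an explicit matrix.

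Several ingredients are classical:

- Counting circuits goes back to Shannon and Lupanov. Pudlák & Rödl (1994) use Warren's theorem for related questions about real matrices.
- The leverage-score argument in Lemma 4.2 follows Cohen et al. (2015).
- Differentiating a protocol is an idea of Abelson (1980). Li et al. (2014) and Hosseini et al. (2019) turn streaming algorithms into linear sketches, preserving space rather than time.
- Theorem 3.2 iterates the two-stage construction of SFD. It is also related to the mailman algorithm (Liberty & Zucker, 2009).

## 4 THE LOWER BOUND AND APPLICATIONS

**Warm-up: additions only.** A sketch that rarely confuses $e_i$ with $e_j$ has about $2^\lambda$ distinct columns. Its $s$-column submatrices therefore take $2^{\Omega(s\lambda)}$ values. There are only $2^{O(L\log L)}$ circuits with $L\ge s$ additions, which suggests the theorem.

Real coefficients break this argument. The one-row matrix $(1,2,\dots,d)$ has distinct columns and is applied in $O(s)$ operations. It is a poor sketch because it cannot tolerate noise. We will use noise to show that, in suitable coordinates, the columns of a correct sketch stay distinct after rounding. We then count roundings instead of matrices.

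Throughout this section, $s\ge400m$ and $s$ is large in terms of $p$. We assume $\lambda\ge72$, since otherwise the bounds follow from the cost of reading the input. Set
$$\mu=\lambda/3,\qquad B=(s+1)^{\max(1,1/p)},\qquad M=2s^2B,\qquad \tau=\frac1{10sM}=s^{-O(1)}.$$

**Definition 4.1.** A subspace $W\subseteq\mathbb R^d$ is *separating* if there are a linear map $T:\mathbb R^d\to\mathbb R^s$ vanishing on $W$ and a set $G\subseteq[d]$ with $|G|\ge d/2$ such that, for every $i\in G$:

1. $\|Te_i\|_\infty\le1$;
2. at most $2^{-\mu}d$ indices $j\in G$ satisfy $\|Te_i-Te_j\|_\infty\le\tau$.

Every subspace of a separating subspace is separating.

**Correct sketches have separating kernels.** For a list $N\in[d]^s$, define the noise $g_N=E_Nu+u'$. Here $u$ and $u'$ are independent and uniform in $[0,1]^s$ and $[0,d^{-1/p}]^d$. The noise is nonnegative, has a density and satisfies $\|g_N\|_p\le B$. Moreover,
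$$\mathrm{TV}(g_N+E_Nz,\ g_N)\le\|z\|_1.\tag{3}$$

We state the next lemma so that it also applies to protocols. Let a random variable $\omega$ determine a subspace $W_\omega$ of codimension at most $m$, and a randomized map $\mathcal A_\omega$ from vectors to answers. Say that $i$ and $j$ *collide* for $N$ if
$$M(e_i-e_j)-E_Nz\in W_\omega\quad\text{for some } z \text{ with }\|z\|_1\le1/10.$$
Call $\omega$ *regular* if, for every $N$ and every pair colliding for $N$,
$$\mathrm{TV}\big(\mathcal A_\omega(v+g_N),\ \mathcal A_\omega(v'+g_N)\big)\le1/5\tag{4}$$
holds for both $(v,v')=(Me_i,Me_j)$ and $(v,v')=(M(e_i-e_j),0)$.

For a linear sketch, let $\omega$ be the seed, let $W_\omega=\ker S$, and let $\mathcal A_\omega(x)$ be the answer recovered from $Sx$. By (3), every $\omega$ is regular.

**Lemma 4.2.** *Suppose $\mathcal A_\omega$ solves Problem 2.1 or 2.2, with the probability taken over $\omega$ and its own randomness. If $\omega$ is regular with probability at least $0.99$, then $W_\omega$ is separating with probability at least $0.8$.*

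*Proof.* Choose $N$ uniformly and independently of $\omega$. Let $S$ have kernel $W_\omega$, and put $T=(SE_N)^+S$. Call $i$ *spanned* if $Se_i=SE_NTe_i$ and $\|Te_i\|_2\le1$.

We first show that most indices are spanned. For uniform $i$, let $\Pi$ be the orthogonal projection onto the row space of $[SE_N\ \ Se_i]$, and let $\ell=\Pi_{s+1,s+1}$. Given $S$, the columns are i.i.d. and $\operatorname{tr}\Pi\le m$. Hence $\mathbb E\ell\le m/(s+1)$.

The vector $(I-\Pi)e_{s+1}$ lies in the kernel of this matrix. Its last entry and its squared norm both equal $1-\ell$. If $\ell\le1/2$, rescaling it gives $Se_i=SE_Na$ with $\|a\|_2^2=\ell/(1-\ell)\le1$. Since $Te_i$ is the least-norm solution, $i$ is then spanned.

The expected fraction of unspanned indices is thus at most $1/200$. With probability at least $0.98$, at least $3d/4$ indices are spanned.

If $i,j$ are spanned and $\|Te_i-Te_j\|_\infty\le\tau$, then they collide, with $z=M(Te_i-Te_j)$. It remains to bound collisions.

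*Problem 2.1.* Let $i\ne j$. A correct answer on $g_N$ is at most $sB$. A correct answer on $M(e_i-e_j)+g_N$ is at least $M/s=2sB$. If $\omega$ is regular and $i,j$ collide, then (4) forces the two conditional failure probabilities to sum to at least $4/5$. Therefore
$$\Pr[\omega\text{ is regular and }i,j\text{ collide}]\le2.5\,\delta.\tag{5}$$
Including the pairs $i=j$, the expected number of colliding ordered pairs on the regular event is at most $3.5\cdot2^{-\lambda}d^2$. Except with probability $0.1$, this number is at most $35\cdot2^{-\lambda}d^2$. Then at least $3d/4$ indices collide with at most $140\cdot2^{-\lambda}d\le2^{-\mu}d$ indices each. Let $G$ consist of the spanned ones.

*Problem 2.2.* Call $j$ *found* if, given $\omega$ and $N$, it appears in $\mathcal A_\omega(Me_j+g_N)$ with probability at least $1/2$. Coordinate $j$ is heavy in this vector, so the expected fraction of indices not found is at most $1/50$. Except with probability $0.08$, at least $3d/4$ indices are found.

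For regular $\omega$, every found $j$ that collides with $i$ appears in $\mathcal A_\omega(Me_i+g_N)$ with probability at least $3/10$. Lists have length at most $\sqrt d$, so there are at most $\frac{10}3\sqrt d\le2^{-\mu}d$ such $j$. Let $G$ consist of the indices that are both spanned and found.

In either case, the construction fails with probability at most $0.01+0.02+0.1<0.2$. $\square$

**Separating kernels are expensive.** The next lemma concerns every way of compressing $s$ weights that loses only directions in $W$. The compression may depend on the support.

**Lemma 4.3.** *There is a constant $c_1=c_1(p)>0$ with the following property. Let $W$ be separating, let $m\le c_1s$, and let $K\in[d]^s$ be uniform. With probability at least $0.98$, every $L$-gate linear circuit for a matrix $U\in\mathbb R^{m\times s}$ with $E_K(\ker U)\subseteq W$ satisfies*
$$L+s\ge c_1s\mu/\log s.$$

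*Proof.* Take $T$ and $G$ from Definition 4.1.

*Step 1: a few functionals label the indices.* Put $r=\lceil\mu/\log s\rceil\le s$ and $\eta=\tau/s$. Let $Z\in[-1,1]^{r\times s}$ be uniform, and let $F=ZT$. The *label* of $i\in G$ is $\lfloor Fe_i/\eta\rfloor$, rounded entrywise. The entries of $Fe_i$ lie in $[-s,s]$.

Suppose $\|Te_i-Te_j\|_\infty>\tau$. In each row of $Z$, condition on all entries except the one multiplying the largest coordinate of this difference. The two labels then agree in that row with probability at most $\eta/\tau=1/s$. They agree in all rows with probability at most $s^{-r}\le2^{-\mu}$.

We can therefore fix $Z$ so that at most $2\cdot2^{-\mu}d^2$ ordered pairs in $G$ have equal labels. Label classes larger than $8\cdot2^{-\mu}d$ contain at most $d/4$ indices in total. Removing them leaves a set $G'$ with $|G'|\ge d/4$.

*Step 2: every pattern is unlikely.* The *pattern* of $Y\in\mathbb R^{r\times s}$ records the signs of $Y_{ab}-j\eta$, for all entries and all integers $|j|\le s/\eta+1$. Whenever $k_t\in G'$, the pattern of $FE_K$ determines the label of $k_t$.

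Call $K$ *typical* if at least $s/8$ of its entries lie in $G'$. By a Chernoff bound, $K$ is typical except with probability $e^{-s/32}$. Taking a union bound over the positions of these entries, the probability that $K$ is typical and $FE_K$ has a given pattern is at most
$$2^s(8\cdot2^{-\mu})^{s/8}\le2^{-s\mu/16},\tag{6}$$
since $\mu\ge24$.

*Step 3: small circuits produce few patterns.* Let $s\le L'\le s^2$. A circuit with $s$ inputs, $L'$ gates and $r$ outputs has at most $(3L')^{2L'+r}$ wirings. For a fixed wiring, the matrix entries are polynomials of degree at most $L'$ in the $2L'$ coefficients. A pattern is a sign vector of $P$ such polynomials, where $2L'\le P\le s^{O(1)}$. By Fact 2.4, circuits with at most $L'$ gates produce at most $s^{\kappa L'}$ patterns, for some $\kappa=\kappa(p)\ge1$.

Set $c_1=1/(64\kappa)$ and $L'=\lfloor 2c_1s\mu/\log s\rfloor\le s^2$. If $L'<s$, the lemma is trivial. Otherwise, by (6), the probability that $FE_K$ has a circuit with at most $L'$ gates is at most
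$$e^{-s/32}+2^{s\mu/32-s\mu/16}\le0.02.$$

*Step 4: every admissible $U$ yields $FE_K$.* Suppose $FE_K$ has no such circuit, and let $U$ be as in the statement. Since $F$ vanishes on $W$, we have $\ker U\subseteq\ker(FE_K)$. Hence $FE_K=DU$ for some $r\times m$ matrix $D$. Appending $D$ takes at most $rm$ gates, so
$$L+rm>2c_1s\mu/\log s.$$
Finally, $rm\le s+c_1s\mu/\log s$. $\square$

**Proof of Theorem 3.1.** First consider an algorithm that accepts all lists of length $s$. Choose $K$ uniformly, and choose the weights uniformly from $[1,2]^s$. The output has Jacobian $U=SE_K$, and $E_K(\ker U)\subseteq\ker S$. By Lemmas 2.3, 4.2 and 4.3, the cost is at least $c_1s\mu/\log s$ with probability at least $0.8\cdot0.98$. Some fixed input therefore has expected cost $\Omega(s\lambda/\log s)$.

An algorithm that requires distinct indices handles all lists after merging duplicates, at extra cost at most $2s$. It also costs at least $s$ on vectors with $s$ nonzero entries. So the bound holds for it with a smaller constant. $\square$

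### 4.1 APPLICATION TO COMMUNICATION

We extract a linear sketch from a protocol by differentiating at a random input.

Give server $0$ the list $(1,\dots,d)$. Give each server $t\in[n]$ an independent uniform list $K_t\in[d]^s$. Choose all their weights $y^*=(y_0,\dots,y_n)$ independently and uniformly from $[1,2]$. Write
$$\Sigma(y)=y_0+\sum_{t=1}^nE_{K_t}y_t,$$
and give server $n+1$ the vector $-\Sigma(y^*)$. Let $\omega$ consist of the seed, the lists and $y^*$.

Apply Lemma 2.3 to the joint computation of servers $0,\dots,n$. Let $U_t$ be the Jacobian of the real part of message $t$ with respect to $y_t$. Earlier messages do not depend on $y_t$, so $U_t$ has a circuit with at most one gate per operation of server $t$. Define
$$W_0=\ker U_0,\qquad W_t=W_{t-1}+E_{K_t}(\ker U_t).$$
These subspaces increase with $t$, and $W_0$ has codimension at most $m$.

**Lemma 4.4.** *There is a randomized map $\mathcal A_\omega$ that solves the same problem as the protocol, with the same failure probability. With $W_\omega=W_n$, it makes $\omega$ regular with probability at least $0.99$.*

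*Proof.* See Appendix A. $\square$

The idea is to encode $x$ as a tiny perturbation of $y^*$. The last server cancels $y^*$, and both problems are scale-invariant. At this scale, the earlier messages are nearly linear in the perturbation.

**Proof of Theorem 3.3.** By Lemmas 4.2 and 4.4, $W_n$ is separating with probability at least $0.8$. So is each $W_{t-1}\subseteq W_n$.

The list $K_t$ is independent of $W_{t-1}$. If $W_t=W_{t-1}$, then $E_{K_t}(\ker U_t)\subseteq W_{t-1}$. By Lemma 4.3, with probability at least $0.78$, either $W_t\ne W_{t-1}$ or server $t$ has cost at least $c_1s\mu/\log s$.

The subspace can grow at most $m$ times. The expected number of servers with that cost is therefore at least $0.78n-m\ge n/2$. Averaging gives a fixed input. $\square$

**Proof of Corollary 3.4.** Take $m=R$ and $s=\lceil\max(C_0R,\lambda)\rceil$. If $s>d$, the lower bound is trivial. Otherwise take $n=\max(10m,\lceil d/s\rceil)$. Each server runs the streaming algorithm on its list and sends the resulting state. The stream has length $2d+ns\le3ns$, so Theorem 3.3 gives the lower bound.

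For the upper bound, buffer $R$ updates at a time and apply Theorem 3.2 to each buffer. $\square$

## 5 ONE SKETCH FOR EVERY SPARSITY

SFD composes a large CountSketch with a second, smaller sketch. We arrange many such stages in a tree, so that each server can enter at the level that suits its input.

**Proof of Theorem 3.2.** Let $\Lambda=2^H$ be the least power of two that is at least $4\ln(1/\delta)$. Take a complete binary tree with $\Lambda$ leaves. Give each node of height $h$ an independent CountSketch with
$$b_h=\big\lceil1000\,\epsilon^{-2}\,16^{2^h}\big\rceil$$
buckets. The root sketches $x$, and every other node sketches its parent's vector. We keep only the leaves, so the dimension is $\Lambda b_0=O(\epsilon^{-2}\log(1/\delta))$. The hash functions occupy $O(\Lambda)$ words.

*Correctness.* Fix an index $i$, and follow its bucket and accumulated sign down the tree. Put $\epsilon_h=\epsilon2^{-h}/8$. A node of height $h$ with input $y$ *fails* if it changes the squared norm by more than $\epsilon_h\|y\|_2^2$, or changes the signed value of the followed coordinate by more than $\epsilon_h\|y\|_2$.

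Reveal the nodes from the top down. By (2), the conditional failure probability of a node is at most
$$\frac{3}{\epsilon_h^2b_h}\le0.2\cdot4^{-2^h}.$$
Let $X$ be the sum of $2^h$ over all failed nodes. It bounds the number of leaves whose root path contains a failure. There are fewer than $2\Lambda$ nodes, so $\mathbb E\,4^X\le1.2^{2\Lambda}$. Hence
$$\Pr[X\ge\Lambda/2]\le0.72^\Lambda\le\delta.$$

Since $\sum_h\epsilon_h\le\epsilon/4$, a leaf with no failure on its path estimates $\|x\|_2$ within $1\pm\epsilon$ and $x_i$ within $\epsilon\|x\|_2$. We return medians over the leaves.

For heavy hitters, use parameters $\epsilon/4$ and $\delta/d$, so that all coordinates are estimated accurately. Return the $\lceil4/\epsilon^2\rceil$ estimates of largest magnitude.

*Space and runtime.* Let $h\le H$ be largest with $16^{2^h}\le\epsilon^2s$, or let $h=0$ if there is none. Then $b_h=O(s)$. Either $h=H$, or
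$$2^h\ge\tfrac18\log(\epsilon^2s)=\Omega_\gamma(\log s).$$

Traverse the nodes of height at least $h$ in depth-first order. At each node, compute the buckets and signs of the $s$ indices from those at its parent, in $O(s)$ time. At a node of height $h$, add the weights into its table and push the table down to the leaves. This takes time
$$O\Big(s+\sum_{j\le h}2^{h-j}b_j\Big)=O(s).$$
The traversal visits fewer than $2\Lambda/2^h$ nodes, which gives the stated time.

The tables in use occupy $O(s)$ words. If $h<H$, then $\log(1/\epsilon)=O(2^h)$, so a bucket address at height $j\ge h$ has $O(2^j)$ bits. If $h=H$, there is only one address per index. In both cases, the addresses of an index along the current path fit in $O(\log d)$ bits. $\square$

We do not claim matching bounds when $s=\epsilon^{-2-o(1)}$, or when $\delta$ is superpolynomially small in $d$.

## A COMMUNICATION PROOFS

**Proof of Lemma 4.4.** We use two parameters $\rho,\Gamma>0$, to be fixed independently of $\omega$. To compute $\mathcal A_\omega(x)$, draw $\zeta$ uniformly from the ball of radius $\Gamma$ in $\ker\Sigma$, and set
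$$\xi=(x,0,\dots,0)+\zeta.$$
Run servers $0,\dots,n$ on the weights $y^*+\rho\xi$, and run server $n+1$ on $-\Sigma(y^*)$. Return the answer, divided by $\rho$ in the case of norm estimation.

These inputs sum to $\rho x$ and are independent of the seed. So $\mathcal A_\omega$ inherits the protocol's guarantee. It remains to prove regularity.

*The messages near $y^*$.* Fix $\omega$ outside the null set of Lemma 2.3. Let $\Phi(\xi)$ collect the real parts of messages $0,\dots,n$ on the weights $y^*+\xi$. Near zero, the discrete parts are constant and $\Phi$ is smooth of constant rank. The final answer is thus a function of $\Phi$.

Let $J=D\Phi(0)$. If messages $0,\dots,t-1$ have zero derivative in a direction $\xi$, then message $t$ has derivative $U_t\xi_t$. By induction,
$$\ker J=\ker U_0\times\dots\times\ker U_n,\qquad\text{and so}\qquad\Sigma(\ker J)=W_n.$$

The constant rank theorem gives local coordinates $\alpha$, with $\alpha(0)=0$, in which $\Phi$ depends only on the first $\operatorname{rank}J$ coordinates. Put $\chi=D\alpha(0)^{-1}\alpha$. Then $D\chi(0)=I$, and near zero $\Phi(\xi)$ is a function of $\chi(\xi)\bmod\ker J$.

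*Letting $\rho\to0$.* Suppose $i,j$ collide for $N$, and let $(v,v')$ be either pair in (4). Let $\xi$ and $\xi'$ be the perturbations for $x=v+g_N$ and $x=v'+g_N$. The weight space is $(\mathbb R^d\times\{0\})\oplus\ker\Sigma$, so both perturbations have compactly supported densities.

The maps $\xi\mapsto\chi(\rho\xi)/\rho$ converge to the identity in $C^1$ on compact sets. Hence $\chi(\rho\xi)/\rho$ converges to $\xi$ in total variation. For continuous densities this follows from the change-of-variables formula, and in general it follows by $L^1$ approximation. The same holds for $\xi'$. As $\rho\to0$, the upper limit of the distance in (4) is therefore at most
$$\mathrm{TV}(\xi\bmod\ker J,\ \xi'\bmod\ker J).\tag{7}$$

*Letting $\Gamma\to\infty$.* We have $v-v'-E_Nz\in W_n=\Sigma(\ker J)$ for some $z$ with $\|z\|_1\le1/10$. Thus
$$(v-v',0,\dots,0)=w+(E_Nz,0,\dots,0)+\zeta_0$$
for some $w\in\ker J$ and $\zeta_0\in\ker\Sigma$, neither depending on $\Gamma$. By (3), the quantity (7) is at most
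$$1/10+\mathrm{TV}(\zeta+\zeta_0,\ \zeta).$$
The last term tends to zero as $\Gamma\to\infty$.

*Fixing the parameters.* There are finitely many triples $(N,i,j)$. So for almost every $\omega$, the largest distance in (4) has iterated upper limit at most $1/10$. By Fatou's lemma, we can choose $\Gamma$ large and then $\rho$ small so that it exceeds $1/5$ with probability at most $0.01$. $\square$

## B REGRESSION AND LOW-RANK APPROXIMATION

**Proof of Theorem 3.5.** We apply Section 4 with $p=2$ and ambient dimension $n$. Choose a sufficiently large $s=\mathrm{poly}(d)$ such that $s\ge C_0m$ and inputs with $s$ nonzero entries cost $O(s)$. If $s>n$, we are done. Otherwise, replace $\delta$ by $\max(\delta,2^{-s})$, so that $\lambda\le s$.

For Problem 2.1, the proof of Lemma 4.2 uses correctness only through (5). We verify that inequality for both problems here.

Let $i\ne j$, and let $g,g'$ be independent copies of $g_N$. We compare the two choices
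$$b=Me_i+g'\qquad\text{and}\qquad b=Me_j+g'.$$
If $i,j$ collide, their sketches are within $1/10$ in total variation, by (3). The rest of the instance will be independent of $g'$. It therefore suffices to show that no answer is valid for both choices. Below, $o(1)$ denotes $O(B/M)=O(s^{-2})$.

**Regression.** Let the first column of $A$ be $Me_i+g$, let its other columns be zero, and take right-hand side $b$.

For the first choice, the optimal residual is at most $2B$. Every valid answer then has first coordinate $1+o(1)$. For the second choice, such an answer has squared residual $(2+o(1))M^2$, while the zero vector achieves $(1+o(1))M^2$. So it is not valid.

**Low-rank approximation.** Let $A$ have rows $2Me_i+g$ and $b$, with all other rows zero.

For the first choice, the optimal error is $O(B)$. Every valid projection is then within $o(1)$ of the projection onto $(2,1,0,\dots,0)$. For the second choice, such a projection has squared error $(8/5+o(1))M^2$, while keeping only the first row gives $(1+o(1))M^2$. Since $8/5>3/2$, it is not valid.

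Thus (5) holds in both cases. The proof of Theorem 3.1 now applies to matrices supported on a single long column or row. It gives $c\,s\lambda/\log s\le O(s)$, so $\lambda=O(\log d)$. Since $s$ was taken large, $\lambda<s$, and the replacement of $\delta$ did not affect $\lambda$. Hence $\min(1/\delta,n)\le\mathrm{poly}(d)$. $\square$
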